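\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\pred}{\mathsf{Pred}}
\newcommand{\train}{\mathsf{Train}}
\newcommand{\cost}{\mathsf{Cost}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\ridge}{\bar{\theta}}
\newcommand{\epsdef}{\epsilon_{\mathrm{def}}}

\begin{document}

\begin{center}
{\Large Completing the Square: a Short Proof of the Necessity of\\[2pt]
Interpolation in High Dimensional Linear Regression}\\[.4cm]
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Cheng, Duchi and Kuditipudi determined how much prediction accuracy an
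estimator must give up in overparameterized linear regression when its
training error is required to be at least $\epsilon^2$. We give a short proof
of their main theorem in full: the threshold of order $\sigma^4$, the exact
limiting cost above it, and the linear growth of that cost. After centering at
the ridge estimator, the nonconvex problem is solved by completing one square,
separately for each response vector. Linear and nonlinear estimators are thus
handled together, with no strong duality, matrix calculus or Stieltjes
transform. The only outside inputs are the Marchenko--Pastur law and the
classical bound on the largest eigenvalue, both of which the original proof
also uses.
\end{abstract}

\section{Introduction}

Overparameterized models can fit noisy training data almost exactly and still
predict well. Cheng, Duchi and Kuditipudi~\cite{CDK} asked whether they have
to. In the linear model $y=X\theta+w$, with a prior on $\theta$ and noise
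variance $\sigma^2$, they studied the problem
\begin{equation}\label{eq:problem}
\mathop{\mathrm{minimize}}_{\est\in\cH}\ \pred_X(\est)
\qquad\text{subject to}\qquad \train_X(\est)\ge\epsilon^2 .
\end{equation}
Their main theorem computes its limiting value for isotropic features when
$d/n\to\gamma>1$. The constraint starts to hurt at a level $\epsilon^2$ of
order $\sigma^4$. For small noise, then, an optimal estimator has training
error far below the noise level $\sigma^2$.

The proof in~\cite{CDK} writes~\eqref{eq:problem} as a nonconvex quadratic
program in a $d\times n$ matrix, applies strong duality, and evaluates the
optimizer by a long trace computation. A second argument, which discretizes the
law of $y$ and applies strong duality again, covers nonlinear estimators.

We replace these steps with one inequality between vectors
(Lemma~\ref{lem:square}). If an estimator differs from the optimal ridge
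estimator by $u$, its excess prediction error is $\E\|u\|^2$ and its residual
is $r+Xu$, where $r$ is the ridge residual. Completing the square compares
$\|u\|^2$ with $\|r+Xu\|^2$ for each fixed $y$, so it does not matter how $u$
depends on $y$. Equality holds at a linear function of $r$, and both errors of
the resulting estimator can be read off from the covariance of $r$.
Section~\ref{sec:proof} contains the whole proof of the main theorem. The same
inequality also gives the results of~\cite{CDK} on general covariances and on
the optimality of linear estimators.

\subsection{Related work}

Feldman~\cite{Feldman} and Brown et al.~\cite{Brown} proved that memorization
is necessary in certain discrete learning problems. The regression problem and
the three theorems below are due to~\cite{CDK}; our contribution is the proof.
The optimal estimators we use are theirs, written in a different form. We also
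keep their argument that the limiting multiplier $\rho$ exists, and their
device of perturbing it to pass to the limit.

The closest later work is by Cheng and Barber~\cite{CB}, who allow general
priors and take the noise to be Gaussian. Their Proposition~1 writes the excess
risk as the squared distance to the posterior mean and then applies the
triangle inequality. Lemma~\ref{lem:center} uses the same standard
orthogonality, and we take the triangle inequality from them for the linear
growth bound. That inequality does not determine the cost: in the present model
it gives a value strictly below the true limit at every $\epsilon$ above the
threshold. We know of no earlier proof of the exact limit other than the one
in~\cite{CDK}.

Ghosh and Belkin~\cite{GB} study the opposite constraint, an upper bound on the
training error, which makes the problem convex. They center at the best linear
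predictor, as in Muthukumar et al.~\cite{MVSS}, and use weak duality. Our
vector $u_\rho$ has the form of their minimizer, with the negative ridge
parameter $-1/\rho$. In optimization, Lemma~\ref{lem:square} is a version of
the easy, sufficient half of the optimality conditions for trust region
problems~\cite{Gay,MS}. The use of a minimizer of the Lagrangian as a
certificate, with no convexity assumption, goes back at least to
Everett~\cite{Everett}.

\section{Problem formulation}

Let $y=X\theta+w$, where $X\in\R^{n\times d}$, $\theta\in\R^d$ and $w\in\R^n$
are independent, $\E w=0$, and $\E ww^\top=\sigma^2I$ with $\sigma>0$.

\paragraph{Assumption A1 (design and prior).}
We have $d/n\to\gamma\in(1,\infty)$ and $X=Z\Sigma^{1/2}$. Here $\Sigma\succ0$
is deterministic, and $Z$ is the upper left $n\times d$ corner of an infinite
array of i.i.d.\ variables with mean $0$, variance $1$ and finite fourth
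moment. The prior satisfies $\E\theta=0$ and $\E\theta\theta^\top=I/d$.
(Appendix~\ref{app:rmt} discusses other ways of coupling the matrices $Z$
across $n$.)

\medskip
From now on $\E$ denotes expectation given $X$, and $\|\cdot\|$ is the
Euclidean or operator norm. The class $\cH$ of estimators is one of the
following two vector spaces.

\paragraph{Assumption A2 (linear estimators).}
$\cH$ consists of the maps $\est=A(X)y$ with $A(X)\in\R^{d\times n}$.

\paragraph{Assumption A2$'$ (Gaussian model).}
$\theta$ and $w$ are Gaussian, and $\cH$ consists of all measurable
$\est=\est(X,y)$ with $\E\|\est\|^2<\infty$.

\medskip
The error at an independent test point and the error on the training sample are
\[
\pred_X(\est)=\E\|\Sigma^{1/2}(\est-\theta)\|^2,\qquad
\train_X(\est)=\frac1n\,\E\|y-X\est\|^2 .
\]
With $\cH(\epsilon)=\{\est\in\cH:\train_X(\est)\ge\epsilon^2\}$ for
$\epsilon\ge0$, the \emph{cost of not fitting} is
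\[
\cost_X(\epsilon)=\inf_{\est\in\cH(\epsilon)}\pred_X(\est)
-\inf_{\est\in\cH}\pred_X(\est).
\]
We write $\ridge=(X^\top X+d\sigma^2I)^{-1}X^\top y$ for the ridge estimator
with penalty $d\sigma^2$.

\section{Main results}

\subsection{The isotropic case}

Let $S=ZZ^\top/d$, and let $H_n$ be the empirical distribution of its $n$
eigenvalues. Put $\lambda_\pm=(1\pm1/\sqrt\gamma)^2$, and let $H$ be the
Marchenko--Pastur distribution,
\[
dH(s)=\frac{\gamma}{2\pi}\,\frac{g(s)}{s}\,ds,\qquad
g(s)=\sqrt{(\lambda_+-s)(s-\lambda_-)},\qquad s\in[\lambda_-,\lambda_+].
\]
We need two classical facts (Lemma~\ref{lem:mp}): with probability one,
\begin{equation}\label{eq:rmt}
H_n\to H\ \text{ weakly}\qquad\text{and}\qquad
\limsup_{n\to\infty}\|S\|\le\lambda_+ .
\end{equation}
For $0\le\rho<1/\lambda_+$ define
\[
T(\rho)=\int\frac{\sigma^4\,dH(s)}{(1-\rho s)^2(s+\sigma^2)},\qquad
P(\rho)=\frac{\rho^2}{\gamma}\int\frac{\sigma^4s\,dH(s)}{(1-\rho s)^2(s+\sigma^2)},
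\]
and set $\epsilon_\sigma^2=T(0)$. The main theorem says that the curve
$\rho\mapsto(T(\rho),P(\rho))$ is the limiting tradeoff between training error
and excess prediction error.

\begin{theorem}[{\cite[Theorem 1]{CDK}}]\label{thm:main}
Suppose that A1 holds with $\Sigma=I$, and that A2 or A2$'$ holds.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textbf{(The threshold.)} As $\sigma\to0$,
$\displaystyle\epsilon_\sigma^2=\frac{\sigma^4}{\sigma^2+1-1/\gamma}+o(\sigma^4)$.
\item \textbf{(Below the threshold.)} If $\epsilon<\epsilon_\sigma$, then almost
surely
\[
\cost_X(\epsilon)\to0\qquad\text{and}\qquad
\inf_{\est\in\cH(\epsilon)}\pred_X(\est)-\pred_X(\ridge)\to0 .
\]
\item \textbf{(Above the threshold.)} If $\epsilon\ge\epsilon_\sigma$, the
equation $T(\rho)=\epsilon^2$ has exactly one solution
$\rho\in[0,1/\lambda_+)$, and almost surely
\[
\cost_X(\epsilon)\to P(\rho).
\]
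This limit is at least $\mathsf C\epsilon^2$ whenever
$\epsilon^2\ge\mathsf c\sigma^4$, where
\[
\mathsf c=\frac{2}{\lambda_-^2+\sigma^2},\qquad
\mathsf C=\frac{(1-1/\sqrt2)^2\lambda_-}{\lambda_+^2\gamma}.
\]
\end{enumerate}
\end{theorem}

The proof uses the design only through~\eqref{eq:rmt}, so one event of
probability one serves for all $\epsilon$ and $\sigma$. The next two theorems
are by-products of that proof and are not used in it.

\subsection{General covariance}

\paragraph{Assumption A3.}
For a fixed $\kappa<\infty$ we have $\kappa^{-1}I\preceq\Sigma\preceq I$, and
the empirical spectral distribution of $\Sigma$ converges weakly.

\medskip
The empirical spectral distribution of $XX^\top/d$ then has a deterministic
limit $G$ (Lemma~\ref{lem:deformed}). Define
\[
\epsdef^2=\int\frac{\sigma^4\,dG(s)}{s+\sigma^2},\qquad
T^\kappa(\rho)=\int\frac{\kappa\sigma^4\,dH(s)}{(1-\rho s)^2(s+\kappa\sigma^2)} .
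\]

\begin{theorem}[{\cite[Theorem 3]{CDK}}]\label{thm:cov}
Suppose that A1 and A3 hold, and that A2 or A2$'$ holds.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\displaystyle\epsdef^2\le T^\kappa(0)
=\frac{\kappa\sigma^4}{\kappa\sigma^2+1-1/\gamma}+o(\sigma^4)$.
\item If $\epsilon<\epsdef$, both conclusions of Theorem~\ref{thm:main}(ii) hold.
\item If $\epsilon\ge\epsdef$, the equation
$T^\kappa(\rho)-T^\kappa(0)=\epsilon^2-\epsdef^2$ has exactly one solution
$\rho\in[0,1/\lambda_+)$, and almost surely
$\liminf_n\cost_X(\epsilon)\ge P(\rho)$. If
$\epsilon^2\ge2\kappa\sigma^4/(\lambda_-+\kappa\sigma^2)$, then also
$\liminf_n\cost_X(\epsilon)\ge\mathsf C\epsilon^2/\kappa$.
\end{enumerate}
\end{theorem}

\subsection{Optimality of linear estimators}

The infimum in~\eqref{eq:problem} is a minimum, and in the Gaussian model
nonlinear estimators gain nothing at any sample size.

\begin{theorem}[{cf.\ \cite[Theorem 4]{CDK}}]\label{thm:linear}
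Suppose that A1 holds, and that A2 or A2$'$ holds. Whenever $\cH(\epsilon)$ is
nonempty, and in particular whenever $X\ne0$, some linear estimator minimizes
$\pred_X$ over $\cH(\epsilon)$.
\end{theorem}

Theorems~\ref{thm:cov} and~\ref{thm:linear} are proved in
Appendix~\ref{app:extensions}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

In this section $\Sigma=I$, so $S=XX^\top/d$.

\subsection{Reduction by completing the square}

We first center the problem at the ridge estimator.

\begin{lemma}\label{lem:center}
The estimator $\ridge$ minimizes $\pred_X$ over $\cH$. Its residual
$r=y-X\ridge$ satisfies $\E rr^\top=\sigma^4(S+\sigma^2I)^{-1}$, and
\begin{equation}\label{eq:centered}
\cost_X(\epsilon)=\inf\big\{\E\|u\|^2:\ u\in\cH,\ \E\|r+Xu\|^2\ge n\epsilon^2\big\}.
\end{equation}
\end{lemma}

\begin{proof}
We have
\[
\E yy^\top=S+\sigma^2I,\qquad \E\theta y^\top=\tfrac1dX^\top,\qquad
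\ridge=\tfrac1dX^\top(S+\sigma^2I)^{-1}y .
\]
Hence $r=\sigma^2(S+\sigma^2I)^{-1}y$, which gives the formula for
$\E rr^\top$, and $\E(\theta-\ridge)y^\top=0$. It follows that
$\E\langle\theta-\ridge,u\rangle=0$ for every $u\in\cH$. Under A2 this holds
because $u=Ay$. Under A2$'$ it holds because the centered vector
$\theta-\ridge$ is jointly Gaussian with $y$ and uncorrelated with it, hence
independent of it. Every estimator in $\cH$ has the form $\ridge-u$ with
$u\in\cH$, and
\[
\pred_X(\ridge-u)=\pred_X(\ridge)+\E\|u\|^2,\qquad
\train_X(\ridge-u)=\tfrac1n\E\|r+Xu\|^2 .\qedhere
\]
\end{proof}

The next lemma is deterministic. It holds for any matrix $X$ and any vector $r$.

\begin{lemma}\label{lem:square}
Let $\rho\ge0$ satisfy $\rho\|S\|<1$, and put
\[
r_\rho=(I-\rho S)^{-1}r,\qquad u_\rho=\frac\rho dX^\top r_\rho .
\]
Then $r+Xu_\rho=r_\rho$, and every $u\in\R^d$ satisfies
\begin{equation}\label{eq:square}
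\|u\|^2-\|u_\rho\|^2\ \ge\ \frac\rho d\big(\|r+Xu\|^2-\|r_\rho\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
First, $r+Xu_\rho=(I-\rho S)r_\rho+\rho Sr_\rho=r_\rho$. Now write
$u=u_\rho+h$, so that $r+Xu=r_\rho+Xh$. The left side of~\eqref{eq:square} is
$2\langle u_\rho,h\rangle+\|h\|^2$. The right side is
$2\langle u_\rho,h\rangle+\frac\rho d\|Xh\|^2$, and
$\frac\rho d\|Xh\|^2\le\rho\|S\|\|h\|^2\le\|h\|^2$.
\end{proof}

Apply this to the ridge residual. Its covariance is a function of $S$, and
$\|u_\rho\|^2=\frac{\rho^2}{d}r_\rho^\top Sr_\rho$, so
\begin{equation}\label{eq:moments}
\begin{aligned}
T_n(\rho)&:=\frac1n\E\|r_\rho\|^2
=\int\frac{\sigma^4\,dH_n(s)}{(1-\rho s)^2(s+\sigma^2)},\\
P_n(\rho)&:=\E\|u_\rho\|^2
=\frac{\rho^2n}{d}\int\frac{\sigma^4s\,dH_n(s)}{(1-\rho s)^2(s+\sigma^2)}.
\end{aligned}
\end{equation}
Taking expectations in~\eqref{eq:square}, for any $u$ that is feasible
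in~\eqref{eq:centered}, gives
\begin{equation}\label{eq:lower}
\cost_X(\epsilon)\ge P_n(\rho)+\frac{\rho n}{d}\big(\epsilon^2-T_n(\rho)\big).
\end{equation}
The vector $u_\rho$ is linear in $y$, so it belongs to $\cH$ under either
assumption. Taking $u=u_\rho$ in~\eqref{eq:centered} gives
\begin{equation}\label{eq:upper}
\cost_X(\epsilon)\le P_n(\rho)\qquad\text{if } T_n(\rho)\ge\epsilon^2 .
\end{equation}

\subsection{Main proof of Theorem~\ref{thm:main}}

We work on the event~\eqref{eq:rmt}. Given $\rho\in[0,1/\lambda_+)$, choose
$b>\lambda_+$ with $\rho b<1$. For large $n$ the spectrum of $S$ lies in
$[0,b]$, so \eqref{eq:moments}--\eqref{eq:upper} apply. The integrands
in~\eqref{eq:moments} are continuous on $[0,b]$, and therefore
\begin{equation}\label{eq:limits}
T_n(\rho)\to T(\rho),\qquad P_n(\rho)\to P(\rho).
\end{equation}

\paragraph{Part I: The threshold.}
Let $q=1-1/\gamma$, so that $q^2=\lambda_-\lambda_+$. The substitution
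$s=q^2/t$ maps $[\lambda_-,\lambda_+]$ onto itself, with $g(s)=q\,g(t)/t$ and
$|ds|/s^2=|dt|/q^2$. It yields the well-known moment
\[
\int\frac{dH(s)}{s}
=\frac{\gamma}{2\pi}\int_{\lambda_-}^{\lambda_+}\frac{g(s)}{s^2}\,ds
=\frac1q\cdot\frac{\gamma}{2\pi}\int_{\lambda_-}^{\lambda_+}\frac{g(t)}{t}\,dt
=\frac1q .
\]
As $\sigma\to0$, both $\epsilon_\sigma^2/\sigma^4=\int(s+\sigma^2)^{-1}dH(s)$
and $1/(\sigma^2+q)$ therefore tend to $1/q$. This is (i).

\paragraph{Part II: Below the threshold.}
If $\epsilon<\epsilon_\sigma$, then $T_n(0)\ge\epsilon^2$ for large $n$, and
\eqref{eq:upper} gives $0\le\cost_X(\epsilon)\le P_n(0)=0$. The two quantities
in (ii) are equal, because $\ridge$ minimizes $\pred_X$ over $\cH$.

\paragraph{Part III: Above the threshold.}
The function $T$ is continuous and strictly increasing on $[0,1/\lambda_+)$,
and $T(0)=\epsilon_\sigma^2$. At $\rho=1/\lambda_+$, its integrand times the
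density of $H$ has order $(\lambda_+-s)^{-3/2}$ near $\lambda_+$, which is not
integrable. So $T(\rho)\to\infty$ as $\rho\uparrow1/\lambda_+$, by monotone
convergence. Thus for $\epsilon\ge\epsilon_\sigma$ exactly one $\rho$ solves
$T(\rho)=\epsilon^2$.

At this $\rho$, \eqref{eq:lower} and~\eqref{eq:limits} give
$\liminf_n\cost_X(\epsilon)\ge P(\rho)$. For $\rho'\in(\rho,1/\lambda_+)$ we
have $T_n(\rho')\to T(\rho')>\epsilon^2$, so \eqref{eq:upper} gives
$\limsup_n\cost_X(\epsilon)\le P(\rho')$. Since $P$ is continuous, letting
$\rho'\downarrow\rho$ proves that $\cost_X(\epsilon)\to P(\rho)$.

For the linear growth, apply the triangle inequality in
$L^2\big(\frac{\sigma^4}{s+\sigma^2}dH(s)\big)$ to the identity
$\frac1{1-\rho s}=1+\frac{\rho s}{1-\rho s}$. Since $s^2\le\lambda_+s$ on the
support of $H$, we get
$\epsilon\le\epsilon_\sigma+\sqrt{\gamma\lambda_+P(\rho)}$, that is,
\begin{equation}\label{eq:growth}
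P(\rho)\ge\frac{(\epsilon-\epsilon_\sigma)^2}{\gamma\lambda_+}.
\end{equation}
Suppose that $\epsilon^2\ge\mathsf c\sigma^4$. As $\lambda_-<1$, we have
$\epsilon_\sigma^2\le\sigma^4/(\lambda_-+\sigma^2)\le\mathsf c\sigma^4/2
\le\epsilon^2/2$. Hence
\[
P(\rho)\ge\frac{(1-1/\sqrt2)^2}{\gamma\lambda_+}\,\epsilon^2
=\frac{\lambda_+}{\lambda_-}\,\mathsf C\epsilon^2\ge\mathsf C\epsilon^2 .
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Discussion}

Three things make the proof short. First, an explicit estimator attains
equality in~\eqref{eq:square}, so neither a strong duality theorem nor an
analysis of the dual problem is needed (compare \cite[Appendix B.2]{CDK}).
Second, the two errors of that estimator are second moments of the ridge
residual. Bias and variance are never separated, and~\eqref{eq:moments} takes
the place of the trace expansions and cancellations in
\cite[Appendices B.1, B.3 and B.5]{CDK}. Since $XX^\top$ is never inverted, no
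bound on its smallest eigenvalue is needed either. Third,
\eqref{eq:square} holds for each $y$, so nonlinear estimators require no
separate argument (compare \cite[Appendix E]{CDK}).

Gaussianity is used only to identify the posterior mean with $\ridge$. For
another prior one can center at the posterior mean and apply
Lemma~\ref{lem:square} unchanged. To find the limiting cost, one would then
have to understand how the covariance of the resulting residual aligns with the
eigenvectors of $S$. The argument does rely on both errors being quadratic, and
it says nothing about classification losses.

\appendix

\section{Facts about random matrices}\label{app:rmt}

\begin{lemma}[{Marchenko--Pastur law \cite[Chapter 3]{BS};
largest eigenvalue \cite{YBK}}]\label{lem:mp}
Let $Z$ be as in A1. Almost surely, the empirical spectral distribution of
$ZZ^\top/d$ converges weakly to $H$, and its largest eigenvalue converges to
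$\lambda_+$.
\end{lemma}

The next result is needed only for Theorem~\ref{thm:cov}.

\begin{lemma}[\cite{Silverstein}]\label{lem:deformed}
Under A1 and A3, the empirical spectral distribution of $Z\Sigma Z^\top/d$
almost surely converges weakly to a deterministic probability distribution $G$.
\end{lemma}

\paragraph{The meaning of almost sure convergence.}
In~\cite{CDK} the designs are described as a triangular array whose entries
have a fixed law. We have taken them to be corners of one array. This is the
setting of the eigenvalue theorem invoked in~\cite{CDK}, and it is the
convention of~\cite{CB}. Under any other coupling across $n$, the limits in
Theorem~\ref{thm:main} hold in probability, because the law of each
$\cost_X(\epsilon)$ is unchanged. They hold almost surely whenever
\eqref{eq:rmt} does.

The eigenvalue bound in~\eqref{eq:rmt} cannot be dispensed with, because it
follows from the conclusion of the theorem. To see this, let $X\neq0$, let $v$
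be a top right singular vector of $X$, and take $u=ty_1v$
in~\eqref{eq:centered}. Choose $|t|$ so that $\E\|Xu\|^2=n\epsilon^2$, and the
sign of $t$ so that $\E\langle r,Xu\rangle\ge0$. Then $u$ is feasible, so
$\cost_X(\epsilon)\le n\epsilon^2/(d\|S\|)$. If part (iii) holds, this bound
and~\eqref{eq:growth} give
$\limsup_n\|S\|\le\lambda_+\epsilon^2/(\epsilon-\epsilon_\sigma)^2$ for
$\epsilon>\epsilon_\sigma$. Now let $\epsilon\to\infty$ along the integers.

\section{Proofs of Theorems~\ref{thm:cov} and~\ref{thm:linear}}
\label{app:extensions}

Let $\Sigma\succ0$ be arbitrary. Keep $S=ZZ^\top/d$, and put $K=XX^\top/d$. The
proof of Lemma~\ref{lem:center}, with $K$ in place of $S$, shows that
\[
R:=\E rr^\top=\sigma^4(K+\sigma^2I)^{-1}
\]
and that $\theta-\ridge$ is orthogonal to $\cH$. The class $\cH$ is preserved
by multiplication by $\Sigma^{\pm1/2}$. So every estimator has the form
$\est=\ridge-\Sigma^{-1/2}u$ with $u\in\cH$, and
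\[
\pred_X(\est)=\pred_X(\ridge)+\E\|u\|^2,\qquad y-X\est=r+Zu .
\]
Thus \eqref{eq:centered} holds with $Z$ in place of $X$. Applying
Lemma~\ref{lem:square} to the matrix $Z$ gives \eqref{eq:lower}
and~\eqref{eq:upper} as before, now with
\[
T_n(\rho)=\frac1n\Tr\big((I-\rho S)^{-2}R\big),\qquad
P_n(\rho)=\frac{\rho^2}{d}\Tr\big(S(I-\rho S)^{-2}R\big).
\]

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
We work on the events of Lemmas~\ref{lem:mp} and~\ref{lem:deformed}. The latter
gives $T_n(0)\to\epsdef^2$, so (ii) follows as in Part~II. Since
$S/\kappa\preceq K\preceq S$,
\[
\sigma^4(S+\sigma^2I)^{-1}\preceq R\preceq\kappa\sigma^4(S+\kappa\sigma^2I)^{-1}.
\]
Fix $\rho\in[0,1/\lambda_+)$ and let $n$ be large. Take traces against the
positive semidefinite matrices $I$, $(I-\rho S)^{-2}-I$ and
$S(I-\rho S)^{-2}$, and pass to the limit as in~\eqref{eq:limits}. This gives,
in turn,
\[
\epsdef^2\le T^\kappa(0),\qquad
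\limsup_nT_n(\rho)\le\epsdef^2+T^\kappa(\rho)-T^\kappa(0),\qquad
\liminf_nP_n(\rho)\ge P(\rho).
\]
The function $\kappa T^\kappa$ is $T$ with $\sigma^2$ replaced by
$\kappa\sigma^2$. Hence Part~I gives the expansion in (i), and Part~III gives
the existence and uniqueness of $\rho$ in (iii). At that $\rho$ we have
$\limsup_nT_n(\rho)\le\epsilon^2$, so \eqref{eq:lower} yields
$\liminf_n\cost_X(\epsilon)\ge P(\rho)$.

For the last claim we use the triangle inequality as in
\cite[Proposition 1]{CB}. Every feasible $u$ satisfies
$\epsilon\le T_n(0)^{1/2}+(\frac dn\|S\|\,\E\|u\|^2)^{1/2}$. The hypothesis on
$\epsilon$ gives
$\epsdef^2\le T^\kappa(0)\le\kappa\sigma^4/(\lambda_-+\kappa\sigma^2)\le\epsilon^2/2$.
Therefore
\[
\liminf_n\cost_X(\epsilon)\ge\frac{(\epsilon-\epsdef)^2}{\gamma\lambda_+}
\ge\frac{(1-1/\sqrt2)^2}{\gamma\lambda_+}\,\epsilon^2
\ge\frac{\mathsf C\epsilon^2}{\kappa}.\qedhere
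\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
If $T_n(0)\ge\epsilon^2$, then $\ridge$ is feasible and hence optimal. Suppose
that $T_n(0)<\epsilon^2$. If $X=0$, every estimator has training error
$T_n(0)$, and $\cH(\epsilon)$ is empty. If $X\ne0$, then $T_n(\rho)\to\infty$
as $\rho\uparrow1/\|S\|$, because $R\succ0$. By continuity some $\rho$
satisfies $T_n(\rho)=\epsilon^2$. At that $\rho$ the bounds \eqref{eq:lower}
and~\eqref{eq:upper} coincide, so the linear estimator
$\ridge-\Sigma^{-1/2}u_\rho$ is optimal.
\end{proof}

\end{document}
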